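# How Well Peer Effects Can Be Targeted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility sells electricity at a fixed price and can show at most $m$ customers how they compare with their neighbors. Zhou, Roozbehani, Dahleh and Tomlin asked whom it should choose, proposed a heuristic, and left the online problem open. We give matching upper and lower bounds for both problems on arbitrary networks, when the current user parameters are known. Let $\beta<1/4$ bound the fraction of a change in her neighbors' consumption that a user follows. Suppose the utility's margins are bounded away from zero and differ in size by a factor of at most $R$, and put $K=1+R\beta/(1-\beta)$.

If the margins have one sign, a greedy rule earns at least $1/K$ of the optimal gain in profit, and a myopic rule earns at least $1/K$ of the gain of a schedule that knows the future. If the margins have both signs and the competing selection lowers the profit on no user, the ratios become $K+1$ and, with randomization, $2K$. Without this restriction no finite ratio is possible online, or in polynomial time unless P = NP. The online ratios are optimal unconditionally. The static ratios are optimal for polynomial time under the Small-Set Expansion Hypothesis. For energy savings, both rules achieve at least three quarters of the optimum.

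## I. Introduction

Home energy reports reduce consumption by comparing a household with its neighbors [2], and estimates suggest that choosing the recipients well could double the savings [3]. The recipients cannot be evaluated one at a time, however. A household that saves energy lowers the benchmark in its neighbors' reports, which changes what they save. A household far below its benchmark may even consume more, which is known as the boomerang effect.

Zhou, Roozbehani, Dahleh and Tomlin [1] model this feedback as a network game and pose the problem of exposing the most profitable $m$ users. They describe it as NP-hard, without a reduction, and test a heuristic on networks of ten users. They also ask for an online treatment in which the cost of electricity fluctuates.

Existing results on network interventions do not answer these questions. Influence maximization [4] relies on submodularity, whereas reports reinforce one another. For monotone supermodular objectives, Bai and Bilmes [5] give a guarantee in terms of curvature. That guarantee can be zero here (Section IV), and boomerang users destroy both monotonicity and supermodularity. Key-player and spectral methods [6], [7] concern the removal of a player or continuous changes in incentives.

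Closer to our problem, Abebe et al. [8] change the susceptibility of a limited number of agents in an opinion model, prove NP-hardness, and give a heuristic. Kitagawa and Wang [9] bound the regret of greedy treatment allocation in a game with binary actions. For repeated interventions, [10] gives an index heuristic for networked restless bandits, and [11] gives a condition under which myopic bailouts in a financial network are optimal. To our knowledge, no constant-factor guarantee was known for the selection problem of [1], static or online.

We show that both problems are governed by the number

$$K=1+\frac{R\beta}{1-\beta}. \tag{1}$$

Here $\beta$ is the strength of the peer effect. The utility's margins are assumed to be bounded away from zero, and $R$ bounds the ratio of their sizes. Call an exposed user a *loss leader* if her response lowers the profit earned on her. The best achievable ratios between the optimal gain and the gain of a selection rule are as follows.

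| Margins | Competing selection | Static, polynomial time | Online, randomized |
|---|---|---|---|
| One sign | Arbitrary | $K$ | $K$ |
| Both signs | No loss leaders | $K+1$ | $2K$ |
| Both signs | Arbitrary | $\infty$ | $\infty$ |

The lower bounds hold in the quadratic model of [1], for every rational $\beta\in(0,1/4)$ and every $R>1$. The static lower bounds assume P ≠ NP, and the two finite ones also assume the Small-Set Expansion Hypothesis. The online lower bounds need no complexity assumption. The upper bounds extend to nonquadratic utilities and to benchmarks such as medians and percentiles. When the objective is energy savings, $K$ equals the social multiplier $1/(1-\beta)$ of [12].

Several tools are borrowed. Our condition on responses combines Blackwell's monotonicity and discounting conditions [13]. The analysis of a greedy order at one extremal step is in the spirit of [14]. The static lower bounds start from the gap problem of [15], [16], and the online ones use Yao's principle [17].

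Section II describes the model, and Section III states the results for static selection. Section IV compares our rule with simpler ones. Section V treats online selection, and Section VI concludes. The proofs are in the Appendix.

## II. Game-Theoretic Model

### A. Players

Let $\mathcal I=\{1,\dots,n\}$ be the users, and let $W$ be a nonnegative matrix with zero diagonal and unit row sums. The utility exposes a set $S\subseteq\mathcal I$, with indicator vector $\delta$. At the fixed price $p$, user $i$ chooses her consumption $x_i\ge0$ to maximize

$$a_ix_i-b_ix_i^2-px_i+\delta_i\gamma_ix_i\big((Wx)_i-x_i\big), \tag{2}$$

where $a_i>p$ and $b_i>\gamma_i\ge0$. The utility earns $\sum_i(px_i-c_ix_i^2)$, where $c_i>0$. We call this the *quadratic model* [1].

An unexposed user consumes her baseline $z_i=(a_i-p)/(2b_i)$. Write $y=z-x$ for the vector of savings. By the first-order condition, the saving of an exposed user is her *response*

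$$T_i(y)=g_i+\beta_i(Wy)_i,\qquad \beta_i=\frac{\gamma_i}{2(b_i+\gamma_i)},\qquad g_i=\beta_i\big(2z_i-(Wz)_i\big). \tag{3}$$

Boomerang users have $g_i<0$. A saving $s$ by user $i$ changes the profit by

$$\phi_i(s)=(2c_iz_i-p)s-c_is^2. \tag{4}$$

We call the slope $\phi_i'=2c_ix_i-p$ her *margin*. It is positive when marginal cost exceeds the price, as in peak hours. To maximize energy savings instead of profit, take $\phi_i(s)=s$.

### B. Equilibrium and Selection

Our upper bounds hold for any responses $T_i$ and any values $\phi_i$ with $\phi_i(0)=0$ that satisfy the next two assumptions. Write $s^+=\max\{s,0\}$.

**Assumption 1.** *There is $\beta\in[0,1)$ such that, for all $i$, $y$ and $y'$,*
$$T_i(y')-T_i(y)\le\beta\max_j\,(y_j'-y_j)^+ .$$

The quadratic model satisfies this with $\beta=\max_i\beta_i<1/4$. The same constant works more generally. The direct utility may be any $2b_i$-strongly concave function, and $(Wx)_i$ may be replaced by any nondecreasing benchmark that commutes with adding a constant, such as a percentile. Indeed, strong concavity makes the best response nondecreasing and $\beta_i$-Lipschitz in the benchmark.

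Under Assumption 1, the map $y\mapsto(\delta_iT_i(y))_i$ is a monotone contraction in the maximum norm. Its unique fixed point $y(S)$ is the equilibrium. The *gain* from exposing $S$ is

$$G(S)=\sum_{i\in S}\phi_i\big(y_i(S)\big).$$

The static problem is to maximize $G(S)$ subject to $|S|\le m$, where $m\ge1$. Unlike [1], we allow part of the budget to remain unused.

Let $J_i$ be the smallest interval that contains $0$ and $T_i(y(S))$ for every $S$.

**Assumption 2.** *There are $r>0$, $R\ge1$ and a known partition $\mathcal I=\mathcal I_+\cup\mathcal I_-$ such that all difference quotients of $\phi_i$ on $J_i$ lie in $[r,Rr]$ if $i\in\mathcal I_+$, and in $[-Rr,-r]$ if $i\in\mathcal I_-$.*

For energy savings this always holds, with $R=1$ and $\mathcal I_-=\emptyset$. For profit it is a restriction. A user whose margin can vanish may be made ineligible by setting $T_i\equiv0$. She still enters her neighbors' benchmarks, but neither our rule nor its competitor can use her. Theorem 3 shows that the dependence on $R$ cannot be avoided.

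**Definition 1.** *A user $i\in S$ is a loss leader of $S$ if $\phi_i(y_i(S))<0$. A rule has ratio $\kappa$ against a class of feasible selections if, on every instance, $\kappa$ times its expected gain is at least the gain of every selection in the class.*

If no class is named, all feasible selections are meant. Like the performance metric of [1], this compares improvements in profit rather than total profits.

## III. Theoretical Statements

Define the *score* of user $i$ at the state $y$ as $\phi_i(T_i(y))$. It is the value of her own response to current consumption, and it ignores her influence on others.

**Greedy rule.** Start with $S_0=\emptyset$. To obtain $S_k$, add to $S_{k-1}$ the unexposed user with the largest score at $y(S_{k-1})$. If no unexposed user has a positive score, put $S_k=S_{k-1}$.

In the quadratic model each step solves one linear system. For energy savings the score is $\beta_i(2z_i-(Wx)_i)$, where $x$ is current consumption.

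**Theorem 1 (Margins of One Sign).** *Let Assumptions 1 and 2 hold, with $\mathcal I_-$ or $\mathcal I_+$ empty. For every $k\ge1$ and every $S\subseteq\mathcal I$,*
$$G(S)\le\max\Big\{1,\frac{K|S|}{k}\Big\}\,G(S_k). \tag{5}$$
*In particular, $S_m$ has ratio $K$.*

One ordering of the users therefore serves all budgets at once. Moreover, $\lceil Km\rceil$ greedy reports do at least as well as the best $m$ reports. In the quadratic model, the rule obtains at least $3/4$ of the optimal energy savings on every network, whatever the number of boomerang users.

With margins of both signs, the utility wants some users to consume less and others to consume more. This is the regime that motivates the heuristic of [1]. The two groups work against each other, so we serve only one of them.

**Theorem 2 (Margins of Both Signs).** *Let Assumptions 1 and 2 hold. Run $m$ greedy steps within $\mathcal I_+$, and separately within $\mathcal I_-$, and keep the better set. This rule has ratio $K+1$ against selections without loss leaders.*

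For the lower bounds, let $P_A$ denote the principal submatrix of $P$ indexed by $A$.

**Small-Set Expansion Hypothesis** [15], [16]. *For every $\eta>0$ there is $\omega>0$ for which the following is NP-hard. Given the normalized adjacency matrix $P$ of a regular graph on $N$ vertices, with $k=\omega N$, distinguish the case that some $k$-set $A$ has $\mathbf1^\top P_A\mathbf1\ge(1-\eta)k$ from the case that every $k$-set has $\mathbf1^\top P_A\mathbf1\le\eta k$.*

**Theorem 3 (Optimality).** *Assume this hypothesis and P ≠ NP. Fix a rational $\beta\in(0,1/4)$ and $R>1$. On quadratic instances satisfying Assumptions 1 and 2, no deterministic polynomial-time rule has*

1. *ratio below $K$ for profit, even if $\mathcal I_-=\emptyset$;*
2. *ratio below $K+1$ for profit against selections without loss leaders;*
3. *ratio below $1/(1-\beta)$ for energy savings, even for identical users and symmetric $W$.*

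In part 2, the rule itself may use loss leaders. The next theorem shows why its competitor may not.

**Theorem 4 (Loss Leaders).** *Fix a rational $\beta\in(0,1/4)$ and $R>1$. On quadratic instances satisfying Assumptions 1 and 2, it is NP-hard to decide whether some selection of at most $m$ users increases profit. The same holds for exactly $m$ users.*

This proves the hardness asserted in [1], and it excludes every finite ratio for the unrestricted problem unless P = NP. For nonlinear responses, the constants $K$ and $K+1$ are optimal without the expansion hypothesis.

**Theorem 5 (Nonlinear Benchmarks).** *Fix rational $\beta\in(0,1)$ and $R\ge1$. Consider instances satisfying Assumptions 1 and 2 in which the $\phi_i$ are linear and the $T_i$ are formulas built from affine operations, minima and maxima. On this class, the bounds $K$ and $K+1$ in parts 1 and 2 of Theorem 3 hold for the gain $G$ assuming only P ≠ NP.*

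## IV. Comparison of Selection Rules

The greedy rule updates its scores after each step. The following example shows that the updates matter.

Let $m\ge3$, and let all $\beta_i$ equal $\beta\in(0,1/4)$. There are three kinds of users:

- $m-1$ small users have baseline $1$ and are compared with one another.
- One hub has a large baseline $Z$ and is compared with a small user.
- $m-1$ medium users have baseline $Z/2$ and are compared with the hub.

Their stand-alone savings $g_i$ are $\beta$, $\beta(2Z-1)$ and $0$, respectively. Ranking by stand-alone effect selects the hub and the small users. The heuristic of [1] ranks users by their distance from mean consumption. With the population mean as its reference, it selects the same set for large $Z$, because that mean lies strictly between $Z/4$ and $Z/2$.

This set saves $\beta(2Z-1)+(m-1)\beta/(1-\beta)$. The greedy rule selects the hub and the medium users, and saves $\beta(2Z-1)(1+(m-1)\beta)$. As $Z\to\infty$, both simpler rules lose a factor $1+(m-1)\beta$.

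The loss is also of order $m$ for profit. With $c_i=p/z_i$, all margins lie in $[(1-4\beta)p,\,p]$, and the simpler rules select the same set as before. Finally, a medium user has stand-alone value zero and positive marginal value. The supermodular curvature of the savings is therefore $1$, and the bound of [5] is vacuous.

An informal calculation suggests why the heuristic nevertheless did well in the simulations of [1]. To first order in $\gamma_i$, the profit score is $\beta_i(2z_i-(Wz)_i)(2c_iz_i-p)$. Those simulations have $c_i=2$, $p=7.5$ and reference consumption $1.25$. Replacing $(Wz)_i$ by $1.25$ gives $8\beta_i\big((z_i-1.25)^2-0.625^2\big)$, which happens to be symmetric about the reference.

## V. Profit Maximization with Online User Selection

### A. Problem Formulation

Now let the utility send reports in periods $t=1,\dots,h$. Each report shows the neighbors' consumption in the previous period, and users respond to it myopically. Preferences, prices, costs and the network may all change over time. Savings evolve as

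$$y^0=0,\qquad y_i^t=\delta_i^t\,T_i^t(y^{t-1}). \tag{6}$$

In the quadratic model, $T^t$ is given by (3) with $g_i^t=\beta_i^t(2z_i^t-(W^tz^{t-1})_i)$.

A *schedule* exposes a set $S^t$ of at most $m$ users in each period and gains $\sum_{t,i}\phi_i^t(y_i^t)$. It has no loss leaders if every term of this sum is nonnegative. The input sequence is fixed in advance. An online rule sees $T^t$ and $\phi^t$ before choosing $S^t$, but sees nothing later. Its competitor knows the whole sequence.

Assumptions 1 and 2 are imposed in every period, with the same $\beta$, $r$, $R$ and partition. The interval $J_i^t$ is spanned by $0$ and the values of $T_i^t(y^{t-1})$ under all schedules.

### B. Guarantees

**Myopic rule.** In period $t$, expose the $m$ users with the largest positive scores $\phi_i^t(T_i^t(y^{t-1}))$. If fewer than $m$ scores are positive, expose just those users.

**Theorem 6 (Online Selection).** *Let Assumptions 1 and 2 hold.*

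1. *If $\mathcal I_-$ or $\mathcal I_+$ is empty, the myopic rule has ratio $K$.*
2. *In general, choose $\mathcal I_+$ or $\mathcal I_-$ by one fair coin toss, and run the myopic rule within that set. This has ratio $2K$ against schedules without loss leaders.*

**Theorem 7 (Online Optimality).** *Fix a rational $\beta\in(0,1/4)$ and $R>1$. On quadratic instances satisfying Assumptions 1 and 2, no randomized online rule, whatever its running time, has*

1. *ratio below $K$ for profit when $\mathcal I_-=\emptyset$, or ratio below $1/(1-\beta)$ for energy savings;*
2. *ratio below $2K$ for profit against schedules without loss leaders;*
3. *a finite ratio for profit against all schedules.*

*These bounds hold even if the network is fixed and known and only the $\gamma_i^t$ vary.*

## VI. Conclusion

When margins have one sign and bounded spread, a utility can target reports by each user's own response to current consumption. Accounting for her influence on others cannot improve the worst-case guarantee online. Under the Small-Set Expansion Hypothesis, it cannot do so in polynomial time in the static problem either. Margins of both signs raise the ratios to $K+1$ and $2K$ against selections without loss leaders, and no guarantee survives against arbitrary selections.

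We have taken prices as exogenous and current responses as known. Learning the responses, and choosing prices together with the exposed set, remain to be studied.

## References

[1] D. P. Zhou, M. Roozbehani, M. A. Dahleh, and C. J. Tomlin, "How peer effects influence energy consumption," arXiv:1703.00980, 2017.

[2] H. Allcott, "Social norms and energy conservation," *Journal of Public Economics*, vol. 95, 2011.

[3] T. D. Gerarden and M. Yang, "Using targeting to optimize program design: Evidence from an energy conservation experiment," working paper, 2021.

[4] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[5] W. Bai and J. A. Bilmes, "Greed is still good: Maximizing monotone submodular+supermodular functions," arXiv:1801.07413, 2018.

[6] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, 2006.

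[7] A. Galeotti, B. Golub, and S. Goyal, "Targeting interventions in networks," *Econometrica*, vol. 88, 2020.

[8] R. Abebe, J. Kleinberg, D. Parkes, and C. E. Tsourakakis, "Opinion dynamics with varying susceptibility to persuasion," arXiv:1801.07863, 2018.

[9] T. Kitagawa and G. Wang, "Individualized treatment allocation in sequential network games," arXiv:2302.05747, 2023.

[10] C. Herlihy and J. P. Dickerson, "Networked restless bandits with positive externalities," arXiv:2212.05144, 2022.

[11] M. Papachristou, S. Banerjee, and J. Kleinberg, "Dynamic interventions for networked contagions," arXiv:2205.13394, 2022.

[12] E. L. Glaeser, B. I. Sacerdote, and J. A. Scheinkman, "The social multiplier," *Journal of the European Economic Association*, vol. 1, 2003.

[13] D. Blackwell, "Discounted dynamic programming," *Annals of Mathematical Statistics*, vol. 36, 1965.

[14] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," *APPROX*, 2000.

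[15] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," *STOC*, 2010.

[16] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," arXiv:1011.2586, 2010.

[17] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," *FOCS*, 1977.

[18] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," *STOC*, 1993.

## Appendix

For the upper bounds, scale the values so that $r=1$. Replacing $T_i(y)$ by $-T_i(-y)$ and $\phi_i(s)$ by $\phi_i(-s)$ preserves Assumption 1, all gains and all scores, and it exchanges $\mathcal I_+$ with $\mathcal I_-$. We call this *reflection*.

**Lemma 1.** *If $v_i\le\delta_iT_i(v)$ for all $i$, then $v\le y(S)$.*

*Proof.* Let $y=y(S)$ and $D=\max_i(v_i-y_i)^+$. For every $i$ we have $v_i-y_i\le\delta_i(T_i(v)-T_i(y))\le\beta D$. Hence $D=0$. ∎

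### Proof of Theorem 1

By reflection, assume $\mathcal I_-=\emptyset$. Let $\mu_\ell$ be the score of the user added at step $\ell$, with $\mu_\ell=0$ if nobody is added.

A user with a positive score has a positive response. Lemma 1 therefore gives $0\le y(S_{\ell-1})\le y(S_\ell)$. By monotonicity, the user added at step $\ell$ contributes at least $\mu_\ell$ from that step on.

Choose $\ell\le k$ with the smallest $\mu_\ell$. Put $\mu=\mu_\ell$, $A=S_{\ell-1}$, $y=y(A)$ and

$$H=\sum_{i\in A}\big(\phi_i(y_i)-\mu\big).$$

Every term of $H$ is nonnegative. Contributions never decrease, each is at least $\mu$, and $|S_k|=k$ unless $\mu=0$. Thus

$$G(S_k)\ge H+k\mu. \tag{7}$$

For $i\in A$ we have $T_i(y)=y_i$. For $i\notin A$ we have $y_i=0$ and $\phi_i(T_i(y))\le\mu$, so $T_i(y)\le\mu$. In both cases $T_i(y)\le y_i+\mu$.

Let $y^*=y(S)$ and $D=\max_i(y_i^*-y_i)^+$. If $i\notin S$, then $y_i^*=0\le y_i$. If $i\in S$, then

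$$y_i^*\le T_i(y)+\beta D\le y_i+\mu+\beta D.$$

It follows that $D\le\mu/(1-\beta)$. For $i\in S$, both $y_i^*$ and $T_i(y)$ lie in $J_i$, so

$$\phi_i(y_i^*)\le\phi_i(T_i(y))+R\beta D\le\phi_i(T_i(y))+(K-1)\mu.$$

Also $\sum_{i\in S}\phi_i(T_i(y))\le H+|S|\mu$. Summing gives $G(S)\le H+K|S|\mu$, and comparison with (7) proves (5). ∎

### Proof of Theorem 2

Let $S$ be feasible and have no loss leaders. Put $S_\pm=S\cap\mathcal I_\pm$ and $y=y(S)$. Then $y\ge0$ on $S_+$ and $y\le0$ elsewhere.

The vector $y^+$ vanishes outside $S_+$, and on $S_+$ it satisfies $y_i^+=T_i(y)\le T_i(y^+)$. Lemma 1 gives $y^+\le y(S_+)$, so $\sum_{i\in S_+}\phi_i(y_i)\le G(S_+)$. Adding the reflected inequality yields

$$G(S)\le G(S_+)+G(S_-).$$

Let $\hat G\ge0$ be the gain of the rule, and put $\theta_\pm=K|S_\pm|/m$. Apply Theorem 1 to each group, with the other group ineligible. Since $\theta_++\theta_-\le K$ and $K\ge1$,

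$$G(S)\le\big(\max\{1,\theta_+\}+\max\{1,\theta_-\}\big)\hat G\le(K+1)\hat G.\qquad∎$$

### Two Lemmas for the Lower Bounds

Fix a rational $R'\in[1,R)$ and put $K'=1+R'\beta/(1-\beta)$. We may take $K'$ arbitrarily close to $K$. Constants in $O(\cdot)$ depend only on $\beta$ and $R$.

A *template* is a system with rational data

$$T(y)=g+Qy,\qquad\phi_i(s)=\rho_is,\qquad1\le|\rho_i|\le R',$$

where $Q$ is nonnegative, has zero diagonal, and has row sums less than $\beta$. In an online template, each user is either active or inactive in each period, and an inactive user has response $0$.

**Lemma 2.** *Let $\beta\in(0,1/4)$ be rational. For every template and $\varepsilon>0$, there are $\tau>0$ and a quadratic instance satisfying Assumptions 1 and 2 with these properties.*

- *It consists of the template users, with the same signs of margins, and additional users who never respond.*
- *Under every selection, its savings are $\tau$ times the template savings.*
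- *Its profit gain $G$ and the template gain $G_0$ satisfy $G_0-\varepsilon\le G/\tau\le G_0$.*

*The construction takes polynomial time. It also applies online for a given horizon, with only the $\gamma_i^t$ depending on which users are active.*

*Proof.* Set $p=4R'$, and give every user $c_i=1/2$ and $b_i=1-2\beta$. Any positive baseline $z_i$ is obtained by taking $a_i=p+2b_iz_i$.

Give template user $i$ the parameters $\gamma_i=2\beta<b_i$ and $z_i=p+\rho_i$, so that $\beta_i=\beta$. Add a user $i'\in\mathcal I_+$ with $\gamma_{i'}=0$. With sums ranging over template users, set

$$w_{ij}=Q_{ij}/\beta,\qquad w_{ii'}=1-\sum_jw_{ij}>0,\qquad w_{i'i}=1,$$

$$w_{ii'}z_{i'}=2z_i-\sum_jw_{ij}z_j-\tau g_i/\beta.$$

Template baselines lie in $[3R',5R']$. The last right-hand side is therefore at least $R'-\tau g_i/\beta$, which is positive for small $\tau$.

The added users always save $0$. By (3) and (4), template user $i$ has response $\tau g_i+(Qy)_i$ and value $\rho_is-s^2/2$. So all savings are scaled by $\tau$.

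Template savings and responses are bounded in absolute value by $Y=\|g\|_\infty/(1-\beta)$. Hence the quadratic term lowers $G/\tau$ by at most $\tau Y^2/2$ per user and period, and each margin stays within $\tau Y$ of $\rho_i$. Since $R'<R$, a sufficiently small $\tau$ of polynomial bit length meets all requirements. Online, set $\gamma_i^t=0$ whenever $i$ is inactive. ∎

**Lemma 3.** *Assume the Small-Set Expansion Hypothesis and fix an integer $M\ge3$. Given a symmetric stochastic $N\times N$ matrix $P$ with zero diagonal and an integer $k\ge1$, it is NP-hard to distinguish the following cases.*

- *YES: some $k$-set $A$ has $\mathbf1^\top P_A^t\mathbf1\ge(1-t/M)k$ for all $t\ge0$.*
- *NO: $u^\top Pv\le k/M$ for all $u,v\in[0,1]^N$ with $\mathbf1^\top u,\mathbf1^\top v\le2Mk$.*

*Proof.* Take an instance $(P_0,k_0)$ of the hypothesis with $\eta=1/(144M^3)$. We may assume $k_0\ge2$. Put

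$$P=\begin{pmatrix}0&P_0\\P_0&0\end{pmatrix},\qquad k=2k_0.$$

In the YES case, let $A$ consist of both copies of the promised set. The vector $d=\mathbf1-P_A\mathbf1$ is nonnegative and has sum at most $\eta k$. Column sums of $P_A$ are at most $1$, so

$$\mathbf1^\top P_A^t\mathbf1-\mathbf1^\top P_A^{t+1}\mathbf1=\mathbf1^\top P_A^td\le\eta k\le k/M.$$

Summing over $t$ gives the claim.

In the NO case, bilinearity reduces the claim to indicator vectors. Then $u^\top Pv$ is a sum of two terms $\mathbf1_B^\top P_0\mathbf1_{B'}$ with $|B|,|B'|\le4Mk_0$. Split each set into at most $12M$ pieces of size at most $\lfloor k_0/2\rfloor$. Any two pieces lie in a common $k_0$-set, so each pair contributes at most $\eta k_0$. The total is at most $2(12M)^2\eta k_0=k/M$. ∎

### Proof of Theorem 3

Take $(P,k)$ from Lemma 3, and put

$$\beta'=\beta\Big(1-\frac1M\Big),\quad\sigma=\frac{\beta}{2MN},\quad L=\Big\lceil\frac N\sigma\Big\rceil,\quad V=\sigma MLk,\quad m=k+(M+2)Lk.$$

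Build the template below. Here $u_v$ denotes the saving of the switch at vertex $v$, and $s_v$ denotes the mean saving of the $L$ sources at $v$.

| Users | Margin | Response |
|---|---|---|
| One switch at each $v$ | $1$ | $1$ |
| $L$ sources at each $v$ | $1$ | $\sigma(Pu)_v+\beta'(Ps)_v$ |
| $ML$ followers at each $v$ | $R'$ | $(\sigma/R')(Pu)_v+\beta'(Ps)_v$ |
| $Lk$ rivals (part 2 only) | $-1$ | $-\sigma\big(M-\mathbf1^\top u/(2k)\big)$ |

Each row sum is at most $\sigma+\beta'$ or $\sigma N/(2k)$, and both are less than $\beta$. The diagonal vanishes because that of $P$ does. The vector $u$ is the indicator of the exposed switches.

*YES case.* Expose all switches, sources and followers at the vertices of $A$, and all rivals. This respects the budget and creates no loss leader. On $A$ we have

$$s=\sigma\sum_{t\ge0}(\beta')^tP_A^{t+1}\mathbf1.$$

The followers therefore contribute

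$$\sigma ML\Big(\mathbf1^\top P_A\mathbf1+R'\sum_{t\ge1}(\beta')^t\,\mathbf1^\top P_A^{t+1}\mathbf1\Big)\ge V\big(K'-O(1/M)\big).$$

The rivals, if present, contribute a further $V(1-1/(2M))$.

*NO case.* Consider any feasible selection. Let $\alpha_v$ and $f_v$ be the exposed fractions of the sources and followers at $v$. Both vectors have sum at most $m/L\le2Mk$. Every source saves between $0$ and $\sigma/(1-\beta)$, so $0\le s\le\sigma\alpha/(1-\beta)$.

The switches contribute at most $N\le V/M$. The sources and followers together contribute

$$\sigma L(\alpha+Mf)^\top Pu+\beta'L(\alpha+MR'f)^\top Ps. \tag{8}$$

The second term is $O(V/M)$ by the NO condition. For the rest there are two cases.

- If $\mathbf1^\top u\le2Mk$, the first term of (8) is also $O(V/M)$, and the rivals contribute at most $V$.
- If $\mathbf1^\top u>2Mk$, the rivals contribute at most $0$. Since $Pu\le\mathbf1$, the first term is at most $\sigma m\le V(1+3/M)$.

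Thus every feasible selection gains at most $V(1+O(1/M))$.

The gap between the YES and NO cases is $K'-O(1/M)$ without rivals and $K'+1-O(1/M)$ with rivals. Lemma 2 with $\varepsilon=V/M$ transfers these gaps to the quadratic model, where gains can be computed in polynomial time. For $R'$ close to $R$ and $M$ large, a rule violating part 1 or part 2 would distinguish the two cases.

For part 3, take $W=P$, $m=k$, and identical users with $z_i=1$ and $\beta_i=\beta$. Total savings are

$$\beta\sum_{t\ge0}\beta^t\,\mathbf1^\top P_S^t\mathbf1.$$

In the YES case, $S=A$ saves at least $\beta k\big(1/(1-\beta)-O(1/M)\big)$. In the NO case, every feasible $S$ has $\mathbf1^\top P_S^t\mathbf1\le\mathbf1^\top P_S\mathbf1\le k/M$ for $t\ge1$. It therefore saves at most $\beta k(1+O(1/M))$. ∎

### Proof of Theorem 4

We reduce from deciding whether a graph has a $k$-clique. Put

$$E=\binom k2,\qquad\theta=\frac{k}{E-1}=\frac{2k}{(k-2)(k+1)},\qquad m=k+E.$$

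Bounded values of $k$ can be decided directly, so assume $k\ge3$ and $2\theta<\beta$. Each vertex becomes a user with margin $-1$ and response $1$. Each edge $vv'$ becomes a user with margin $1$ and response $\theta(y_v+y_{v'}-1)$. This is a template.

Exposing the vertices and edges of a $k$-clique uses exactly $m$ reports and gains $\theta E-k=\theta>0$.

Now suppose there is no $k$-clique. Let a feasible selection contain $j$ vertex users, and $e$ edge users whose endpoints are both exposed. Its gain is at most $\theta e-j$.

- If $j\ge k$, then $e\le E-1$. This follows from the absence of a clique when $j=k$, and from the budget when $j>k$. The gain is at most $k-j\le0$.
- If $j<k$, the gain is at most $\theta\binom j2-j\le0$, because $\theta(k-2)<2$.

Lemma 2 with $\varepsilon=\theta/2$ completes the reduction. ∎

### Proof of Theorem 5

For every constant $C$, it is NP-hard to distinguish set systems that have a cover by $k$ sets from those that have no cover by at most $Ck$ sets [18]. Take $C=4M$, index the $N$ sets by $v$, and define

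$$\nu(u)=\min_{e}\ \max_{v\ni e}u_v,$$

where $e$ ranges over the elements to be covered.

Use the construction in the proof of Theorem 3 with $R'=R$ and two changes. Replace $(Pu)_v$ and $(Ps)_v$ by $\nu(u)$ and $\nu(s)$. Let $s_v$ be the minimum saving of the sources at $v$, where a source omits herself when evaluating her own response. Minima and maxima are monotone and commute with adding constants, so Assumption 1 holds.

Suppose $A$ is a cover by $k$ sets, and use the same selection as before. Then $\nu(u)=1$, and each exposed source saves $\sigma/(1-\beta')$. The followers contribute $V(1+R\beta'/(1-\beta'))$, and the rivals, if present, contribute $V(1-1/(2M))$.

Suppose instead that there is no cover by at most $4Mk$ sets. Sources have nonnegative savings, and $s_v>0$ requires at least $L-1$ exposed sources at $v$. Under a feasible selection this happens for at most $m/(L-1)\le4Mk$ sets, so $\nu(s)=0$ in every response. Moreover $\nu(u)\le1$, and $\nu(u)=0$ when $\mathbf1^\top u\le2Mk$. The two cases following (8) again bound the gain by $V(1+O(1/M))$. The gaps tend to $K$ and $K+1$ as $M$ grows. ∎

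### Proof of Theorem 6

For part 1, assume $\mathcal I_-=\emptyset$ by reflection. Let $y^t\ge0$ and $G_t$ be the savings and gain of the myopic rule in period $t$. Let $\mu_t$ be the smallest selected score if $m$ users are selected, and $0$ otherwise. As in the proof of Theorem 1,

$$m\mu_t\le G_t,\qquad T_i^t(y^{t-1})\le y_i^t+\mu_t\quad\text{for all }i.$$

Let a competing schedule have savings $\tilde y^t$ and gains $\tilde G_t$, and put $D_t=\max_i(\tilde y_i^t-y_i^t)^+$. A user exposed by the competitor satisfies $\tilde y_i^t\le T_i^t(y^{t-1})+\beta D_{t-1}$. Every other user satisfies $\tilde y_i^t=0\le y_i^t$. Hence

$$D_t\le\mu_t+\beta D_{t-1},\qquad\tilde G_t\le G_t+mR\beta D_{t-1}.$$

The second inequality uses the fact that any $m$ or fewer scores at $y^{t-1}$ sum to at most $G_t$. Since $D_0=0$, the first inequality gives $m\sum_tD_t\le\sum_tG_t/(1-\beta)$. Summing the second gives $\sum_t\tilde G_t\le K\sum_tG_t$.

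For part 2, take a schedule $\mathcal S$ without loss leaders. Let $\mathcal S_\pm$ be its restrictions to $\mathcal I_\pm$. We claim that $y^t(\mathcal S)\le y^t(\mathcal S_+)$ for all $t$. For users exposed by $\mathcal S_+$ in period $t$, this follows by induction and monotonicity. For all other users, the left side is nonpositive and the right side is zero.

The claim and its reflection give $G(\mathcal S)\le G(\mathcal S_+)+G(\mathcal S_-)$. By part 1, this is at most $K$ times the sum of the two myopic gains. That sum is twice the expected gain of the randomized rule. ∎

### Proof of Theorem 7

We give distributions over online templates in which only the set of active users is random. A randomized rule is a mixture of deterministic rules, so it suffices to bound the expected gain of every deterministic online rule. Lemma 2 then transfers the bounds to the quadratic model.

Let $M$ be large, and put $\beta'=\beta(1-1/M)$ and $\lambda=\beta/2$. In parts 1 and 2 the budget is $m=q+1$, where $q\ge M$.

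*Part 1.* A *block* consists of $M$ groups. Each group has layers $0,\dots,M$ of $q$ users each. All users in layer $0$ have margin $1$ and a common response $d\ge0$, called the input. A user in layer $\ell\ge1$ has margin $R'$, and her response is $\beta'$ times the mean saving of layer $\ell-1$ of her group.

The block runs for $M+1$ periods. In the first, layer $0$ of every group is active. One group is then drawn uniformly at random, and its layers $1,\dots,M$ are active in turn, one per period.

A schedule that knows the group exposes its layers in turn and gains

$$qd\Big(1+R'\sum_{\ell=1}^M(\beta')^\ell\Big)=qd\big(K'-O(1/M)\big). \tag{9}$$

An online rule obtains savings of at most $md$ in the first period. In expectation, a fraction $1/M$ of these savings falls in the drawn group. The total saving of each later layer is at most $\beta'$ times that of the preceding layer. The expected gain is therefore at most

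$$md\Big(1+\frac{R'\beta}{M(1-\beta)}\Big)=qd\big(1+O(1/M)\big). \tag{10}$$

A single block with $d=1$ proves the claim for profit. Taking $R'=1$ proves it for energy savings.

*Part 2.* A *negative block* has all margins negated and input $d\le0$. By reflection, (9) and (10) hold for it with $|d|$ in place of $d$. Put $\sigma=\lambda^{M+3}$ and $q=\lceil M/\sigma\rceil$.

In period 1, two switches are active, each with margin $1$ and response $1$. Their savings are $u_1,u_2\in\{0,1\}$. The rest of the network has two copies, indexed by $j\in\{1,2\}$. After period 1, a fair coin selects the only copy that will be active. Copy $j$ operates as follows.

- In period 2, two relays are active. The positive relay has margin $1$ and response $\lambda u_j$. The negative relay has margin $-1$ and response $\lambda(u_{3-j}-1)$.
- In periods $3,\dots,M+3$, a block runs. Its input is $\lambda^{M+2}$ times the saving of the positive relay.
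- In the same periods, a chain of $M+1$ further relays with margin $-1$ continues from the negative relay. One is active per period, and each responds with $\lambda$ times the saving of its predecessor.
- From period $M+4$, a negative block runs. Its input is $\lambda$ times the saving of the last relay.

All random draws are independent. The inputs $d_+$ and $d_-$ of the two blocks satisfy

$$0\le d_+\le\sigma u_j,\qquad0\le-d_-\le\sigma(1-u_{3-j}).$$

An online rule chooses $u$ before seeing $j$, so $\mathbb E[d_++|d_-|]\le\sigma$. The switches and relays contribute $O(1)$ in total, while $q\sigma\ge M$. By (10), the rule's expected gain is at most $q\sigma(1+O(1/M))$.

A schedule that knows the future exposes switch $j$ only, every active relay, and the drawn group of each block. It respects the budget, has no loss leaders, and obtains $d_+=|d_-|=\sigma$. By (9) it gains at least $2q\sigma(K'-O(1/M))$. Letting $M\to\infty$ and $R'\to R$ proves the claim.

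*Part 3.* In period 1, one user is active, with margin $-1$ and response $1$. There are $m=\lceil2/\lambda\rceil$ further users, each with margin $1$ and a response equal to $\lambda$ times her saving. In period 2 they are all active with probability $1/(m\lambda)$, and otherwise none is active.

An online rule that exposes the first user has expected gain at most $-1+1=0$. One that does not expose her gains $0$. A schedule that knows the future gains $m\lambda-1>0$ with positive probability and $0$ otherwise. For small $\varepsilon$, Lemma 2 keeps the online expectation nonpositive and the competitor's expectation positive. No finite ratio is therefore possible. ∎
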